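# The First-Order Limit of High-Dimensional Quadratic Optimization at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider stochastic quadratic optimization with Hessian eigenvalues $\lambda_i\asymp i^{-a}$, the coordinatewise source condition $\lambda_i(w_*^{(i)})^2\lesssim i^{-b}$, and gradient noise of covariance at most $\sigma^2H$. Zhang, Liu, Chen and Fang showed that momentum SGD attains the information-theoretic rate when $a\le 2b$ and $\sigma$ is constant. They left the small-noise regime open. We determine how far any first-order method can improve on their results. For randomized adaptive algorithms with $T$ gradient queries in high dimension, the min-max error is, up to constants,
$$(\sigma^2/T)^{1-1/b}+T^{-(b-1)(1+2/a)}\qquad(\sigma^2\le T).$$
Hence for $\sigma^2=T^{-\gamma}$, gradients can reach the information-theoretic rate exactly when $a(1+\gamma-b)\le 2b$. We also determine the rate with parallel queries, and the superlinear rate in finite dimension. The lower bound has two ingredients. One is a negative-moment inequality for adaptive solvers of Wishart systems. The other is a rank-one construction that spreads the solution of a hard linear system over many eigenvectors without making the system easier.

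## 1 Introduction

Quadratic objectives are the standard setting for studying how optimization and statistics interact in high dimension. We consider
$$\min_{w\in\mathbb R^d}f(w)=\tfrac12w^\top Hw-h^\top w,\qquad w_*=H^{-1}h,\tag{1.1}$$
with access to unbiased gradients whose noise has covariance at most $\sigma^2H$.

Zhang et al. (2024) studied (1.1) under the conditions $\lambda_i\asymp i^{-a}$ and $\lambda_i(w_*^{(i)})^2\lesssim i^{-b}$. They gave a lower bound of order $(\sigma^2/T)^{1-1/b}$, valid even for algorithms that see the Hessian. For constant $\sigma$ and $a\le2b$, they matched it up to logarithms by the stochastic heavy ball method (SHB). They conjectured that more computation is needed outside this region, and they set aside the case of small noise.

Small noise is where their two bounds are furthest apart. As $\sigma\to0$, the lower bound tends to zero while the guarantee for SHB stalls at $T^{-2(b-1)/a}$. Closing this gap requires a lower bound that accounts for the cost of learning $H$ from gradients.

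This paper proves such a bound and matches it. The answer is easiest to state through the number $k$ of eigendirections a method can fit, since the remaining directions contribute an error of order $k^{1-b}$.

| Limitation | Largest $k$ |
|---|---|
| Noise in $T$ gradients | $(T/\sigma^2)^{1/b}$ |
| SGD, in the analysis of Zhang et al. | $T^{1/a}$ |
| SHB, in the analysis of Zhang et al. | $T^{2/a}$ |
| Any randomized algorithm with $T$ gradients (this paper) | $T^{1+2/a}$ |
| Any randomized algorithm with $T$ rounds of $p$ gradients (this paper) | $pT^{1+2/a}$ |

Two features of the problem class obstruct the usual lower bounds.

First, *the dimension of the hard instance enters the exponent*. A hard $n\times n$ matrix with a constant fraction of its eigenvalues near the top must have norm $O(n^{-a})$ to fit under the power law. With condition number $T^2$, it then only rules out $k\gg nT^{2/a}$. So $n$ must be proportional to the number of queries.

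Second, *the source condition constrains each coordinate separately*. Standard hard instances concentrate their error on a few bottom eigenvectors. Here each eigenvector near index $k$ may carry only about a $1/k$ share of the error $k^{1-b}$. One might therefore expect the "dense" targets of Zhang et al. to be polynomially easier. We show that they are not.

### 1.1 Our Contributions

- We give an algorithm whose error is optimal at every noise level, for sequential or parallel queries (Theorem 1).
- We prove the matching lower bound for all randomized adaptive algorithms, with no span restriction and no logarithmic loss (Theorem 2). This is the main result.
- We locate the boundary beyond which the information-theoretic rate is unattainable, and find the exact exchange rate between rounds and parallel queries. We also show that in dimension $d$, high accuracy $e^{-s}$ costs $\Theta(d^{a/(a+2)}s^{2/(a+2)})$ gradients until this number reaches $d$ (Section 4.3).

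## 2 Related Works

**SGD under power laws.** Optimal rates for averaged and accelerated SGD in parts of the $(a,b)$ plane go back to Dieuleveut and Bach (2016) and Dieuleveut et al. (2017). Zhang et al. (2024) treat the last iterate under step decay. The recent preprint *Preconditioning and Momentum* (2026) obtains statistical optimality in all spectral and source regimes for linear regression, together with a memory-dependent lower bound. Our lower bound places no restriction on memory.

**Noiseless problems with decaying spectra.** Axelsson and Lindskog (1986) analyzed how conjugate gradients (CG) remove large eigenvalues. For $\sigma=0$ and sequential queries, the exponent $(b-1)(1+2/a)$ is the rate of CG found by Velikanov and Yarotsky (2024). They show that it is tight for CG under a cumulative source condition. Resisting oracles extend Krylov lower bounds to deterministic algorithms (Nemirovsky, 1992). Liu et al. (2023) combine subspace search with acceleration, and prove optimality up to logarithms under Schatten-norm bounds on the Hessian. We know of no matching lower bound for randomized algorithms under a coordinatewise source condition.

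**Randomized lower bounds.** Simchowitz (2018) and Chewi et al. (2023) handle randomized algorithms in dimensions polynomially larger than the number of queries. For $T$ rounds of $p$ queries, Novoselov et al. (2026, Lemma A.9) use dimension $O(pT^2)$, whereas we need $O(pT)$.

Braverman et al. (2020) reached linear dimension by observing that a Wishart matrix keeps a Wishart Schur complement after adaptive queries. Their bound for linear systems passes through eigenvalue estimation and loses logarithms, as does its extension by Dereziński et al. (2024). We use their observation, but track the right-hand side through the elimination. The resulting product resembles the known formulas for CG on Wishart matrices (Paquette and Trogdon, 2023).

## 3 Problem Setup and Preliminaries

**Notations.** Fix $a,b>1$, $0<c_1<c_2$ and $c_3>0$. The symbols $c,C,\lesssim,\asymp$ involve positive constants that depend only on these five numbers. We write $\|u\|_A^2=u^\top Au$, $x\wedge y=\min\{x,y\}$, and $H+\eta$ for $H+\eta I$. The eigenvalues of $H$ are $\lambda_1\ge\dots\ge\lambda_d$, and $w^{(i)}$ is the $i$-th coordinate of $w$ in an orthonormal eigenbasis.

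**Assumption 3.1.** For $i=1,\dots,d$,
$$c_1i^{-a}\le\lambda_i\le c_2i^{-a},\qquad \lambda_i\big(w_*^{(i)}\big)^2\le c_3i^{-b}.$$

**Assumption 3.2.** A query at $w$ returns $\hat\nabla f(w)=\nabla f(w)+\zeta$. Given the past and the query points, the noise vectors of one round are independent and centered, with covariance at most $\sigma^2H$.

These are the assumptions of Zhang et al. (2024). An algorithm runs for $T$ rounds, makes $p$ queries in each, and outputs $\hat w$. Its queries and output are arbitrary measurable functions of the earlier answers and a random seed. It knows $d$, $\sigma$ and the five constants. The min-max error is
$$\mathcal R_{T,p}=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E f(\hat w)-f(w_*),$$
where the supremum is over objectives and oracles satisfying both assumptions. The usual sequential model is $p=1$. Put
$$N=pT,\qquad K=pT^{1+2/a},$$
$$\mathrm{Stat}=\sum_{i=1}^d\Big(i^{-b}\wedge\frac{\sigma^2}{N}\Big),\qquad 
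\mathrm{Opt}(c)=(K\wedge d)^{1-b}\exp\big(-c\,(K/d)^{a/2}\big).$$
We will often use the identities $K^a=N^aT^2$ and $(K/d)^{a/2}=T(N/d)^{a/2}$.

### 3.1 Algorithm

The algorithm combines three known tools: a randomized low-rank preconditioner (Halko et al., 2011; Frangella et al., 2023), momentum, and iterated Tikhonov regularization with geometric shifts (Hanke and Groetsch, 1998).

If $\sigma^2\ge N$, it returns $0$. Otherwise set
$$n_0=p\lfloor T/8\rfloor,\quad m=\lfloor n_0/2\rfloor,\quad k=\min\{c_4K,\,(N/\sigma^2)^{1/b},\,d\},\quad \mu=k^{-a}.$$
Let $J\ge0$ be the least integer with $\rho:=4^J\mu\ge C_0m^{-a}$. Put $\tau=\lceil b/a\rceil$ and $L=\tau+J$. For $1\le\ell\le L$ define
$$\mu_\ell=\rho\wedge4^{L-\ell}\mu,\qquad
\beta_\ell=\begin{cases}1,&\ell\le\tau,\\ \mu_\ell^{(b-1)/(2a)},&\ell>\tau,\end{cases}$$
$$\epsilon_\ell=2^{\ell-L}k^{(1-b)/2}/\beta_\ell,\qquad
t_\ell=\big\lceil\sqrt{12\rho/\mu_\ell}\,\log(\sqrt2/\epsilon_\ell)\big\rceil.$$
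The constant $C_0$ comes from Lemma B.1, and $c_4\le 1$ is then taken small. The numbers $R$ and $M$ below are large fixed powers of $N$, chosen in that order.

**Algorithm 1.**

1. Query the origin $n_0$ times, and let $\hat h$ be minus the average answer. From now on, approximate $Hu$ by the one-query *probe* $\tilde Hu=(\hat\nabla f(Mu)+\hat h)/M$.
2. Draw a standard Gaussian matrix $\Omega\in\mathbb R^{d\times2m}$, and let $Q$ be an orthonormal basis of the range of $\tilde H\Omega$. Let $\hat H$ be the positive part of the symmetrization of $Q(Q^\top\tilde HQ)Q^\top$. Set $P=\hat H+\rho$.
3. Starting from $w_0=0$, compute $w_\ell=\mathrm{Solve}(w_{\ell-1},\mu_\ell,t_\ell)$ for $\ell=1,\dots,L$.
4. If $k=d$, set $w=\mathrm{Solve}(w_L,0,\lfloor T/4\rfloor)$. Otherwise set $w=w_L$.
5. Return $w$ if $\|w\|\le R$, and $0$ otherwise.

Here $\mathrm{Solve}(w,\eta,t)$ performs $t$ steps of Nesterov's method in the metric $\|\cdot\|_P$, started at $w$, on
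$$F(u)=\tfrac12u^\top Hu-\hat h^\top u+\tfrac\eta2\|u-w\|^2.\tag{3.1}$$
It computes gradients by probes. It uses smoothness parameter $2$ and strong convexity parameter $2\bar\eta/(3\rho)$, where $\bar\eta=\eta$ for $\eta>0$ and $\bar\eta=c_1\mu/(1+c_1)$ for $\eta=0$.

## 4 Main Results

### 4.1 Upper Bound

**Theorem 1.** *Let $\sigma\ge0$, $d\ge N$ and $T\ge C\log(2N)$. Algorithm 1 uses at most $T$ rounds of $p$ queries, and*
$$\mathbb Ef(\hat w)-f(w_*)\le C\big(\mathrm{Stat}+\mathrm{Opt}(c)\big).$$

### 4.2 First-Order Lower Bound

**Theorem 2.** *For all $T,p\ge1$, $\sigma\ge0$ and $d\ge CN$,*
$$\mathcal R_{T,p}\ge c\big(\mathrm{Stat}+\mathrm{Opt}(C)\big).$$
*The lower bound $c\,\mathrm{Opt}(C)$ holds even if every query returns the exact gradient and function value.*

**Remark 4.1.** A condition of the form $d\gtrsim N$ is necessary, because $d+1$ exact gradients determine $f$. The ratio $c_2/c_1$ can be any fixed number greater than one.

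### 4.3 Optimality Analysis

Combining the two theorems gives the high-dimensional rate.

**Corollary 3.** *Let $T\ge C\log(2N)$, $d\ge K$ and $0\le\sigma^2\le N$. Then*
$$\mathcal R_{T,p}\asymp(\sigma^2/N)^{1-1/b}+\big(NT^{2/a}\big)^{1-b}.$$

Indeed, both optimization terms are of order $K^{1-b}$. If $(N/\sigma^2)^{1/b}\le d$, then $\mathrm{Stat}\asymp(\sigma^2/N)^{1-1/b}$. Otherwise both of these quantities are $O(K^{1-b})$.

**The attainable region.** Take $p=1$, $\sigma^2=T^{-\gamma}$ with $\gamma\ge0$, and $d$ sufficiently large. The information-theoretic rate $T^{-(1+\gamma)(b-1)/b}$ is attainable from gradients if and only if
$$a(1+\gamma-b)\le2b.$$
At constant noise, $a=2b$ is therefore not a barrier in terms of gradient queries. A computational barrier of the kind conjectured by Zhang et al. does appear beyond the displayed boundary, where every first-order method loses a power of $T$. For their class $\|w_*\|_\infty\lesssim1$ in the eigenbasis, which is the case $b=a$, this happens exactly when $\gamma>a+1$.

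**Room for improvement over SHB.** The effective dimension in Theorem 1 of Zhang et al. is at most of order $T^{2/a}$. Corollary 3 shows that it can be enlarged by a factor of order $T$ and no more.

**Rounds versus parallel queries.** Without noise, the error depends on $(p,T)$ through $pT^{1+2/a}$. Dividing the number of rounds by $u$ at fixed error multiplies the total number of gradients by $\Theta(u^{2/a})$.

**High accuracy.** When $d<K$, the theorems give matching superlinear rates.

**Corollary 4.** *Let $\sigma=0$, $p=1$ and $d,s\ge C$. The number of gradients necessary and sufficient for expected error $d^{1-b}e^{-s}$ is*
$$\Theta\big(d\wedge d^{a/(a+2)}s^{2/(a+2)}\big).$$

This follows by solving $(K/d)^{a/2}\asymp s$ for $T$. When the solution exceeds $d$, one reads off $f$ with $d+1$ queries.

## 5 Proof of Main Theorems

We state the lemmas here and prove them in the appendices.

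### 5.1 Proof of Theorem 1

If $\sigma^2\ge N$, then $f(0)-f(w_*)\lesssim1\lesssim\mathrm{Stat}$. Assume $\sigma^2<N$, so that $k\ge1$ once $T$ is large.

The vector $\hat h-h$ is centered, with covariance at most $\sigma^2H/n_0$. The error of a probe is $(\zeta+\hat h-h)/M$. Let $\Xi$ be the sum of the norms of all probe errors. Since $\operatorname{tr}H\lesssim1$,
$$\mathbb E\,\Xi^2\lesssim\sigma^2N^2/M^2.\tag{5.1}$$

**Lemma B.1.** *There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\lesssim e^{-m}+\sigma^2N^{2+2a}/M^2$ on which $\Xi\le1$ and $\|H-\hat H\|\le C_0m^{-a}/2$.*

**Lemma B.2.** *Let $w^+$ minimize (3.1). On $\mathcal E$, every call made by Algorithm 1 satisfies*
$$\|\mathrm{Solve}(w,\eta,t)-w^+\|_{H+\eta}\le\sqrt2\,e^{-t\sqrt{\bar\eta/(12\rho)}}\|w-w^+\|_{H+\eta}+\sqrt{6/\bar\eta}\;\Xi.$$

**Lemma B.3.** *We have*
$$\mathbb E\big[1_{\mathcal E}\|w_L-w_*\|_H^2\big]\lesssim k^{1-b}+k\sigma^2/N.$$
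*On $\mathcal E$, the vector of Step 4 satisfies $\|w\|\le N^C(1+\|\hat h-h\|)$, with $C$ independent of $R$ and $M$.*

**Proof of Theorem 1.** *Number of rounds.* Steps 1, 2 and 4 use at most $5T/8$ rounds. The definition of $J$ gives
$$2^J\le1+C(k/N)^{a/2}\le1+Cc_4^{a/2}T.\tag{5.2}$$
For $\ell\le\tau$ we have $t_\ell\lesssim\log(2N)$, because $k\le N^3$. For $\ell>\tau$ we have $t_\ell\lesssim2^{\ell-\tau}(1+L-\ell)$. Thus Step 3 uses $O(\log(2N)+2^J)$ rounds. This is at most $T/4$ when $c_4$ is small and $T/\log(2N)$ is large.

*Error of $w$ on $\mathcal E$.* Since $i^{-b}\ge\sigma^2/N$ for $i\le k$, we have $k\sigma^2/N\lesssim\mathrm{Stat}$. There are three cases.

- If $k=(N/\sigma^2)^{1/b}<d$, then $k^{1-b}=k\sigma^2/N$.
- If $k=c_4K<d$, then $k^{1-b}\lesssim\mathrm{Opt}(c)$.
- If $k=d$, Step 4 approximates $\bar w=H^{-1}\hat h$, and $\mathbb E\|\bar w-w_*\|_H^2\le d\sigma^2/n_0$. By (5.2), $T2^{-J}\gtrsim(K/d)^{a/2}$. So Lemma B.2 reduces $\|w_L-\bar w\|_H^2$ by a factor $Ce^{-c(K/d)^{a/2}}$, up to an additive $C\Xi^2/\mu$.

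In all cases, Lemma B.3 and (5.1) give $\mathbb E[1_{\mathcal E}\|w-w_*\|_H^2]\lesssim\mathrm{Stat}+\mathrm{Opt}(c)$.

*Step 5.* Take $R=2N^C$, with $C$ from Lemma B.3. On $\mathcal E$, the vector $w$ is discarded only if $\|\hat h-h\|>1$. This has probability $O(\sigma^2/N)$ and leads to error $O(1)$.

Outside $\mathcal E$ the error is $O(R^2)$. For large $M$, this contributes $O(R^2e^{-m}+\sigma^2/N)$. Finally, $R^2e^{-m}\lesssim\mathrm{Opt}(c)$ for small $c$, because $m\asymp N$, $K\le N^3$ and $(K/d)^{a/2}\le N$. ∎

### 5.2 Proof of Theorem 2

The statistical term is the bound of Zhang et al. (2024, Theorem 2). We include a short proof for completeness.

**Lemma A.1.** $\mathcal R_{T,p}\gtrsim\mathrm{Stat}$.

The optimization term rests on the next two lemmas. Write $W\sim\mathcal W(n,r)$ if $W=X^\top X$ for a standard Gaussian matrix $X\in\mathbb R^{(n+r)\times n}$.

**Lemma A.2 (Wishart systems).** *Let $W\sim\mathcal W(n,r)$ with $r\ge 0$ and $n\ge2p(T+1)+8$, and fix a unit vector $g$. If a randomized algorithm computes $\hat x$ from $T$ rounds of $p$ products with $W$, then*
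$$\mathbb E\,\|\hat x-W^{-1}g\|_W^{-2}\le(r+1)\exp\big(2(r+5)(T+1)/n\big).$$

**Lemma A.3 (Dense embedding).** *There is a constant $\epsilon>0$ with the following property. Let $n\ge 1$, $\Lambda=(\epsilon/n)^a/6$ and $c_2d^{-a}\le\mu\le\Lambda/2$. Then there is $\Delta\gtrsim\mu^{(b-1)/a}$, and for each $g\in\mathbb R^n$ a nonnegative quadratic form $q_g$ on $\mathbb R^n\times\mathbb R^{d-n}$, such that:*

1. *$\min_uq_g(x,u)=0$ for every $x$;*
2. *for every symmetric $A$ with $2\mu I\preceq A\preceq\Lambda I$ and $g^\top A^{-1}g\le\Delta$, the function*
$$f_A(x,u)=\tfrac12x^\top Ax-g^\top x+q_g(x,u)$$
*satisfies Assumption 3.1.*

The form $q_g$ does not depend on $A$, so it reveals nothing about $A$. This is the delicate point. One could spread the solution by repeating the eigenvalues of $A$, but doing so would disclose its spectrum, and Lemma A.2 would no longer apply. Instead we couple many auxiliary coordinates to the single known direction $g$.

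We also use two standard facts about Gaussian matrices. The first is from Halko et al. (2011, Proposition 10.4). If $X$ is a standard Gaussian $(n+r)\times n$ matrix with $r\ge4$, and $t\ge1$, then
$$\mathbb P\big(\|X^+\|\ge et\sqrt{n+r}/(r+1)\big)\le t^{-(r+1)}.\tag{5.3}$$
The second follows from their Propositions 10.1 and 10.3. If $X$ is standard Gaussian with $n$ columns and $D$ is fixed, then
$$\mathbb P\big(\|DX\|>\|D\|_F+\|D\|(\sqrt n+t)\big)\le e^{-t^2/2}.\tag{5.4}$$

**Proof of Theorem 2.** *Parameters.* Put $n=2p(T+1)+8$, so that $2N\le n\le12N$. Take $\Lambda$ from Lemma A.3 and set
$$r=\max\big\{4p,\ \lceil C_1n(n/d)^{a/2}\rceil\big\},\qquad \mu=\frac{\Lambda r^2}{1920\,n^2},$$
where $C_1^2=11520\,c_2\epsilon^{-a}$. This choice ensures $\mu\ge c_2d^{-a}$. For $d\ge CN$ we have $4\le r\le n$, hence $\mu\le\Lambda/2$.

Since $r\ge4p$, we also have $\mu\gtrsim N^{-a}T^{-2}=K^{-a}$. Lemma A.3 therefore applies with
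$$\Delta\gtrsim(K\wedge d)^{1-b}.\tag{5.5}$$
The exponent in Lemma A.2 satisfies
$$\kappa:=2(r+5)(T+1)/n\le10+C(K/d)^{a/2}.\tag{5.6}$$

*The hard distribution.* Draw $W\sim\mathcal W(n,r)$ and define
$$A=\frac{\Lambda}{16n}W,\qquad g=\theta e_1,\qquad\theta^2=\frac{\Delta\Lambda r}{256\,n}.$$
Let $\mathcal G$ be the event
$$\frac{r^2}{60n}I\preceq W\preceq16nI,\qquad e_1^\top W^{-1}e_1\le\frac{16}r.$$
By (5.3) with $t=2$, the first inequality fails with probability at most $1/32$. By (5.4) with $t=1.5\sqrt n$, the second fails with probability at most $e^{-n}$. Since $\mathbb E\,e_1^\top W^{-1}e_1=1/(r-1)$, the third fails with probability at most $1/12$. Thus $\mathbb P(\mathcal G)\ge3/4$.

On $\mathcal G$ we have $2\mu I\preceq A\preceq\Lambda I$ and $g^\top A^{-1}g\le\Delta$, so $f_A$ satisfies Assumption 3.1. The exact gradient oracle satisfies Assumption 3.2 for every $\sigma$.

*Reduction.* The value and gradient of $f_A$ at any point can be computed from one product with $W$. If the algorithm outputs $(\hat x,\hat u)$, part 1 of Lemma A.3 gives
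$$f_A(\hat x,\hat u)-\min f_A\ge\tfrac12\|\hat x-A^{-1}g\|_A^2=\frac{\Delta r}{32}\,\|\hat x'-W^{-1}e_1\|_W^2,$$
where $\hat x'=\Lambda\hat x/(16n\theta)$.

By Lemma A.2 and Markov's inequality, the last squared norm is at least $e^{-\kappa}/(2r+2)$ with probability at least $1/2$. With probability at least $1/4$, this holds together with $\mathcal G$. Hence some admissible instance has expected error at least $\Delta e^{-\kappa}/320$.

By (5.5) and (5.6), this is at least $c\,\mathrm{Opt}(C)$. Lemma A.1 completes the proof. ∎

## 6 Conclusion

We have determined the first-order min-max error of power-law quadratic optimization at every noise level. In high dimension, the best algorithm fits about $\min\{(N/\sigma^2)^{1/b},\,NT^{2/a}\}$ eigendirections.

Two questions remain. The lower bound uses a random spectrum, so it does not cover an exactly known spectrum, $c_1=c_2$. The upper bound stores $O(N)$ vectors and queries far from the optimum, which relies on the noise bound holding uniformly in $w$. We do not know whether the same rate is always attainable with bounded queries or linear memory. The lower bound applies under either restriction.

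## Appendix A. Deferred Proofs for Theorem 2

### A.1 Proof of Lemma A.1

Take $H=\operatorname{diag}(c_1i^{-a})$ and noise $\mathcal N(0,\sigma^2H)$. Draw the numbers $\sqrt{\lambda_i}w_*^{(i)}$ independently and uniformly from $\{0,\theta_i\}$, where $\theta_i^2=c_3i^{-b}\wedge\sigma^2/N$.

Since $H$ is known, each answer is equivalent to one observation of $H^{1/2}w_*$ in $\mathcal N(0,\sigma^2I)$ noise. Given the other coordinates, the two hypotheses for coordinate $i$ have Kullback–Leibler divergence $N\theta_i^2/(2\sigma^2)\le1/2$. Their total variation distance is therefore at most $1/2$, and the Bayes squared error is at least $\theta_i^2/8$. Summing over $i$ proves the lemma. ∎

### A.2 Proof of Lemma A.2

We begin with a classical inverse-moment bound. For $z\sim\mathcal N(0,I_q)$ with $q\ge5$,
$$\mathbb E\|u+sz\|^{-2}\le\big(\|u\|^2+(q-4)s^2\big)^{-1}.\tag{A.1}$$
To see this, take $s=1$. The left side equals $\mathbb E(q-2+2Y)^{-1}$, where $Y$ is Poisson with mean $\|u\|^2/2$. Shifting the Poisson sum by one gives
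$$\|u\|^2\,\mathbb E\frac1{q-2+2Y}=\mathbb E\frac{2Y}{q-4+2Y}.$$
Adding $\mathbb E\frac{q-4}{q-2+2Y}\le\mathbb E\frac{q-4}{q-4+2Y}$ yields (A.1).

Next, partition $W\sim\mathcal W(n,r)$ into blocks of sizes $p$ and $q=n-p$. We use the following facts (Muirhead, 1982, Theorems 3.2.10 and 3.2.12).

- The Schur complement $W'=W_{22}-W_{21}W_{11}^{-1}W_{12}$ has law $\mathcal W(q,r)$ and is independent of $(W_{11},W_{21})$.
- Given $W_{11}$, the rows of $W_{21}$ are independent $\mathcal N(0,W_{11})$.
- For fixed $g\ne0$, the ratio $\|g\|^2/(g^\top W^{-1}g)$ has law $\chi^2_{r+1}$.

Condition on the algorithm's seed, and add a last round in which it queries its own output. It now has $T+1$ rounds, and its output lies in the span of its queries. Let $V(n,t)$ be the supremum of
$$\|g\|^2\,\mathbb E\|\hat x-W^{-1}g\|_W^{-2}$$
over all $g\neq0$ and all $t$-round algorithms with this span property. With no rounds the output is zero, so $V(n,0)=r+1$.

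*Eliminating one round.* By rotational invariance, we may assume that the first queries lie in the span of the first $p$ coordinate vectors. Reveal all of $(W_{11},W_{21})$, and put
$$g'=g_2-W_{21}W_{11}^{-1}g_1.$$
Any later product $Wx$ can be computed from the revealed blocks and $W'x_2$. The second block of $W^{-1}g$ is $W'^{-1}g'$, and $\|u\|_W\ge\|u_2\|_{W'}$ for every $u$. Thus
$$\|\hat x-W^{-1}g\|_W\ge\|\hat x_2-W'^{-1}g'\|_{W'}.$$
Moreover, $\hat x_2$ lies in the span of the second blocks of the later queries. Given the revealed blocks, what remains is a $(t-1)$-round algorithm for $(W',g')$ with the span property. Hence
$$\mathbb E\|\hat x-W^{-1}g\|_W^{-2}\le V(q,t-1)\,\mathbb E\|g'\|^{-2}.\tag{A.2}$$

*The new right-hand side.* Given $W_{11}$, the vector $g'$ is Gaussian with mean $g_2$ and covariance $(g_1^\top W_{11}^{-1}g_1)I_q$. Since $W_{11}\sim\mathcal W(p,q+r)$, we can write $g_1^\top W_{11}^{-1}g_1=\|g_1\|^2/\chi$ with $\chi\sim\chi^2_{q+r+1}$.

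Apply (A.1). The resulting function of $\chi$ is concave, so Jensen's inequality gives
$$\mathbb E\|g'\|^{-2}\le\mathbb E\frac1{\|g_2\|^2+(q-4)\|g_1\|^2/\chi}\le\frac1{\|g_2\|^2+\frac{q-4}{q+r+1}\|g_1\|^2}\le\Big(1+\frac{r+5}{q-4}\Big)\frac1{\|g\|^2}.$$
Together with (A.2), this shows
$$V(n,t)\le\Big(1+\frac{r+5}{n-p-4}\Big)V(n-p,t-1).$$
Iterate $T+1$ times. Every denominator is at least $n-p(T+1)-4\ge n/2$, which proves the lemma. ∎

### A.3 Proof of Lemma A.3

**Construction.** Put $\delta=c_2^{1/a}-c_1^{1/a}$ and $\epsilon=\delta(1-3^{-1/a})/13$. Let $\mu_s=3^s\mu$, and let $S$ be the least integer with $3\mu_S\ge2\Lambda$. Then $3\mu_S<6\Lambda$, so
$$n\le\epsilon\lambda^{-1/a}\qquad\text{for }0<\lambda\le3\mu_S.\tag{A.3}$$
For $0\le s\le S$ define
$$m_s=\lceil\epsilon\mu_s^{-1/a}\rceil,\qquad\alpha_s=\frac{4(c_2/\mu_s)^{b/a}}{c_3m_s},\qquad\Delta=\Big(13\sum_s\alpha_s\Big)^{-1}.$$
By (A.3), $m_s\le2\epsilon\mu_s^{-1/a}$. Also $\alpha_s\lesssim\mu_s^{-(b-1)/a}$. Since $b>1$, summing the geometric series gives $\Delta\gtrsim\mu^{(b-1)/a}$.

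In each band $[\mu_s,3\mu_s]$, place the $2m_s$ nodes
$$\mu_s(1+j^2/m_s^2),\qquad\mu_s(3-j^2/m_s^2),\qquad j=1,\dots,m_s.$$
Give both nodes with index $j$ the weight $\alpha_sj^2/m_s^3$. List all nodes and weights, with multiplicity, as $(\nu_l,\omega_l)$.

For $0<\lambda\le3\mu_S$, (A.3) and the choice of $\epsilon$ give
$$n+\#\{l:\nu_l\ge\lambda\}\le\epsilon\lambda^{-1/a}+4\epsilon\sum_{s:\,\mu_s>\lambda/3}\mu_s^{-1/a}\le\delta\lambda^{-1/a}.\tag{A.4}$$
Take $\lambda=\mu$ and use $d\ge(c_2/\mu)^{1/a}$. This shows
$$d_0:=d-n-2\sum_sm_s\ge(c_1/\mu)^{1/a}.\tag{A.5}$$

Write $u=(y,z)$, with one coordinate $y_l$ per node and $z\in\mathbb R^{d_0}$. Define
$$q_g(x,y,z)=\frac12\sum_l\big(\sqrt{\nu_l}\,y_l-\sqrt{\omega_l}\,g^\top x\big)^2+\frac12\sum_{i=1}^{d_0}c_1i^{-a}z_i^2.$$
Part 1 of the lemma is immediate.

The Hessian of $f_A$ is $H=H_1\oplus\operatorname{diag}(c_1i^{-a})$, where $H_1$ acts on $(x,y)$. The linear term is $h=(g,0,0)$. With $t=g^\top x$, the equation $H_1(x,y)=\lambda(x,y)$ reads
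$$(\nu_l-\lambda)y_l=\sqrt{\nu_l\omega_l}\;t,\qquad(A-\lambda)x=g\sum_l\sqrt{\omega_l}\big(\sqrt{\nu_l}y_l-\sqrt{\omega_l}\,t\big).\tag{A.6}$$

**Step 1: the spectrum of $H_1$ stays inside the bands.** Suppose that (A.6) holds with $0\le\lambda\le\mu$ or $\lambda\ge3\mu_S$. Then $\lambda$ is neither a node nor an eigenvalue of $A$. Eliminating $y$ gives
$$x=t\,\Phi(\lambda)(A-\lambda)^{-1}g,\qquad\Phi(\lambda)=\sum_l\frac{\omega_l\lambda}{\nu_l-\lambda}.\tag{A.7}$$

A node with index $j$ in band $s$ is at distance at least $\mu_sj^2/m_s^2$ from both ends of that band. Since $\lambda$ is not in the interior of the band, $\lambda/|\nu_l-\lambda|\le3m_s^2/j^2$. Each node thus contributes at most $3\alpha_s/m_s$ to $|\Phi(\lambda)|$. It follows that
$$|\Phi(\lambda)|\le6\sum_s\alpha_s=\frac{6}{13\Delta}.$$

Every eigenvalue $\xi$ of $A$ lies in $[2\mu,\Lambda]$, so $|\xi-\lambda|\ge\xi/2$. Therefore $|g^\top(A-\lambda)^{-1}g|\le2\Delta$.

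Multiplying (A.7) by $g^\top$ now gives $|t|\le\frac{12}{13}|t|$. Hence $t=0$, and then $x=0$ and $y=0$. So every eigenvalue of $H_1$ lies in $(\mu,3\mu_S)$.

**Step 2: eigenvalue decay.** The matrix $\operatorname{diag}(\nu_l)$ is a principal submatrix of $H_1$ of codimension $n$. By interlacing, Step 1 and (A.4), for every $\lambda>0$ the matrix $H_1$ has at most $\delta\lambda^{-1/a}$ eigenvalues in $[\lambda,\infty)$. The $z$-block has at most $(c_1/\lambda)^{1/a}$. In total there are at most $(c_2/\lambda)^{1/a}$, which gives $\lambda_i\le c_2i^{-a}$.

For $i\le d_0$, the $z$-block gives $\lambda_i\ge c_1i^{-a}$. By Step 1 and (A.5), all eigenvalues of $H$ are at least $c_1d_0^{-a}$. This covers $i>d_0$.

**Step 3: the source condition.** Let $v=(x,y,z)$ be any unit eigenvector of $H$, with eigenvalue $\lambda_i$. Since $Hw_*=h$,
$$\lambda_i\langle v,w_*\rangle^2=t^2/\lambda_i,\qquad t=g^\top x.$$
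If $t=0$ there is nothing to prove. Otherwise Step 1 places $\lambda_i$ in some band $[\mu_s,3\mu_s]$.

Starting from $\lambda_i$, take the first node of that band in the direction of its midpoint. If this node $\nu_l$ has index $j$, then $|\nu_l-\lambda_i|\le2j\mu_s/m_s^2$. The first equation of (A.6) and $y_l^2\le1$ give
$$\frac{t^2}{\lambda_i}\le\frac{(\nu_l-\lambda_i)^2}{\lambda_i\nu_l\omega_l}\le\frac{4j^2\mu_s^2/m_s^4}{\mu_s^2\,\alpha_sj^2/m_s^3}=\frac4{\alpha_sm_s}=c_3\Big(\frac{\mu_s}{c_2}\Big)^{b/a}.$$
By Step 2, $\mu_s\le\lambda_i\le c_2i^{-a}$. The right side is therefore at most $c_3i^{-b}$. ∎

## Appendix B. Deferred Proofs for Theorem 1

In this appendix, $\mu$ and $\mu_\ell$ have the meaning given in Section 3.1.

### B.1 Proof of Lemma B.1

Write $H=U_1D_1U_1^\top+U_2D_2U_2^\top$, where $D_1$ holds the top $m$ eigenvalues. Put $\Omega_j=U_j^\top\Omega$.

By (5.3) and (5.4), with probability at least $1-2e^{-m}$,
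$$\|\Omega_1^+\|\lesssim m^{-1/2},\qquad\|D_2\Omega_2\|\lesssim m^{1/2-a}.$$
Let $\mathcal E$ be the intersection of this event with $\{\Xi\le m^{-a}\}$. The stated bound on $\mathbb P(\mathcal E^c)$ follows from (5.1).

We have the identity
$$H-H\Omega\,\Omega_1^+U_1^\top=U_2D_2U_2^\top-U_2D_2\Omega_2\Omega_1^+U_1^\top.$$
On $\mathcal E$ its right side has norm $O(m^{-a})$. Since $\|\tilde H\Omega-H\Omega\|\le\Xi$, it follows that $\|(I-QQ^\top)H\|\lesssim m^{-a}$. Hence $\|H-QQ^\top HQQ^\top\|\lesssim m^{-a}$.

The second set of probes adds an error of norm at most $\Xi$. Symmetrization does not increase the distance to $H$. Taking the positive part at most doubles it, because $H\succeq0$. ∎

### B.2 Proof of Lemma B.2

On $\mathcal E$ we have $\frac12(H+\rho)\preceq P\preceq\frac32(H+\rho)$. For $0<\eta\le\rho$ this gives
$$\frac{2\bar\eta}{3\rho}P\preceq H+\eta\preceq2P.$$
The same holds for $\eta=0$ when $k=d$. In that case $H\succeq c_1\mu I$, so $H\succeq\frac{c_1}{1+c_1}(H+\mu)$.

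We use Proposition 4 of Schmidt et al. (2011). For an $L_0$-smooth, $\mu_0$-strongly convex function $F$, Nesterov's method with gradient errors $e_i$ satisfies
$$\sqrt{F(u_t)-F_*}\le\vartheta^{t/2}\Big(\sqrt{2(F(u_0)-F_*)}+\sqrt{2/\mu_0}\sum_{i\le t}\vartheta^{-i/2}\|e_i\|\Big),$$
where $\vartheta=1-\sqrt{\mu_0/L_0}$.

Apply this in the variable $P^{1/2}u$, with $L_0=2$ and $\mu_0=2\bar\eta/(3\rho)$. In that variable the norms of the errors sum to at most $\Xi/\sqrt\rho$. Since $F(u)-F_*=\frac12\|u-w^+\|_{H+\eta}^2$, the lemma follows. ∎

### B.3 Proof of Lemma B.3

Let $\bar w=H^{-1}\hat h$. With exact solves, the iterates would be
$$w_\ell^\circ=(I-\pi_\ell(H))\bar w,\qquad\pi_\ell(\lambda)=\prod_{j\le\ell}\frac{\mu_j}{\lambda+\mu_j}.$$
Since $2a\tau>b$, splitting the sums at $i=\eta^{-1/a}$ gives, for every $\eta>0$,
$$\sum_ii^{-b}\big(1\wedge(\eta/\lambda_i)^{2\tau}\big)\lesssim\eta^{(b-1)/a},\qquad\sum_i\big(1\wedge\lambda_i/\eta\big)\lesssim\eta^{-1/a}.\tag{B.1}$$

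*Exact iterates.* The last $\tau$ factors give $\pi_L(\lambda)\lesssim1\wedge(\mu/\lambda)^\tau$. Also $1-\pi_L(\lambda)\lesssim1\wedge\lambda/\mu$, because $\sum_j1/\mu_j\lesssim1/\mu$. The bias-variance decomposition and (B.1) yield
$$\mathbb E\|w_L^\circ-w_*\|_H^2\lesssim k^{1-b}+k\sigma^2/N.\tag{B.2}$$

*Inexact iterates.* Put $D_\ell=\|w_\ell-w_\ell^\circ\|_H$ and
$$B_\ell^2=\sum_i\lambda_i\big(\bar w^{(i)}\big)^2\,\pi_{\ell-1}(\lambda_i)^2\,\frac{\lambda_i}{\lambda_i+\mu_\ell}.$$
We have $\mathbb E\lambda_i(\bar w^{(i)})^2\le c_3i^{-b}+\sigma^2/n_0$. For $\ell>\tau$ we also have $\pi_{\ell-1}(\lambda)\lesssim1\wedge(\mu_\ell/\lambda)^\tau$. So (B.1) gives, for all $\ell$,
$$\mathbb EB_\ell^2\lesssim\beta_\ell^2+k\sigma^2/N.$$

The exact minimizer $w_\ell^+$ in the $\ell$-th call satisfies
$$w_\ell^+-\bar w=\mu_\ell(H+\mu_\ell)^{-1}(w_{\ell-1}-\bar w).$$
Consequently,
$$\|w_\ell^+-w_\ell^\circ\|_H\le D_{\ell-1},\qquad\|w_{\ell-1}-w_\ell^+\|_{H+\mu_\ell}\le D_{\ell-1}+B_\ell.\tag{B.3}$$
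By Lemma B.2 and the choice of $t_\ell$, on $\mathcal E$,
$$D_\ell\le(1+\epsilon_\ell)D_{\ell-1}+\epsilon_\ell B_\ell+\sqrt{6/\mu}\;\Xi.$$
Since $\epsilon_\ell\le2^{\ell-L}$, we have $\prod_\ell(1+\epsilon_\ell)\le e^2$. Therefore
$$\max_\ell D_\ell\lesssim\sum_\ell\epsilon_\ell B_\ell+L\,\Xi/\sqrt\mu.\tag{B.4}$$
Now $\sum_\ell\epsilon_\ell\beta_\ell\le2k^{(1-b)/2}$. For large $M$, Minkowski's inequality and (5.1) give $\mathbb E[1_{\mathcal E}D_L^2]\lesssim k^{1-b}+k\sigma^2/N$. With (B.2), this proves the first claim.

*Euclidean norm.* We always have $B_\ell\le\|\hat h\|/\sqrt\mu$. On $\mathcal E$, (B.3), (B.4) and Lemma B.2 give
$$\|w_\ell-w_{\ell-1}\|\le\mu^{-1/2}\|w_\ell-w_{\ell-1}\|_{H+\mu_\ell}\lesssim(L+\|\hat h\|)/\mu.$$
If Step 4 calls Solve, then $H\succeq c_1\mu I$. In that case $\|\bar w\|\lesssim\|\hat h\|/\mu$, and Lemma B.2 gives $\|w-\bar w\|\lesssim\mu^{-1/2}\|w_L-\bar w\|+1/\mu$.

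Finally, $1/\mu\le N^{3a}$, $L\le N$ and $\|h\|\lesssim1$. This proves the second claim. ∎
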